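# The Optimal Upload Cost of Client Selection in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many federated methods use the clients' data to decide who communicates. We determine, up to absolute constants, how many uploads such decisions can save. The answer depends on the spectrum of the covariance of the client gradients. Uniform sampling pays for its trace, while the best strategy pays only for its effective rank.

We give a selection rule that attains this cost for every spectral profile. It is unbiased, uses convex weights, and needs only a short random sketch from each client. A matching lower bound holds for all zero-respecting methods, even with unlimited local computation and a selector that knows the whole problem. We also prove that selection by local losses or by alignment with server directions is no better than uniform sampling in the worst case. When the eigenvalues decay as $j^{-a}$, the optimal non-convex cost is $\varepsilon^{-2-2/a}$ instead of $\varepsilon^{-4}$. We obtain equally tight results for strongly convex objectives and in the presence of variance reduction.

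## 1 Introduction

In federated learning, $M$ clients cooperate through a server to solve

$$\min_{x\in\mathbb R^d}\Big[f(x)=\frac1M\sum_{m=1}^M f_m(x)\Big],\tag{1}$$

where only client $m$ can evaluate $f_m$. The expensive operation is an *upload*, in which one client sends one vector to the server. Partial participation limits the number of uploads per round, so the server must decide whom to hear.

### 1.1 Client Sampling

**Score-Based Strategies.** Clients can be ranked by local loss (Cho et al., 2022), by alignment with a server direction (Nguyen et al., 2020), or by gradient norm (Chen et al., 2020). The known gains depend on quantities observed along the trajectory and can vanish. For example, norm-based sampling becomes uniform when all norms are equal.

**Diversity-Based Strategies.** Other rules seek a representative cohort through clustering (Fraboni et al., 2021), submodular maximization (Balakrishnan et al., 2022), or determinants (Xu et al., 2026). The last of these builds its kernel from the gradients of all clients, and its convergence bound retains a bias term.

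**Subsampling in Other Fields.** Spectral decay is known to help in kernel quadrature (Hayakawa et al., 2022) and block coordinate descent (Mutný et al., 2020). An averaged eigenvalue tail, like the one in our variance bound, governs function recovery from samples (Dolbeault et al., 2023). These works have access to the relevant kernel. A federated server must select without seeing the vectors, whose geometry changes at every iterate.

### 1.2 Unification of Sampling Strategies

Our starting point is the PPBC framework (Anonymous, n.d.). All of its clients follow the broadcasts and compute gradients, and only uploads are charged. Silent clients store corrections and deliver them periodically. This gives convergence under essentially any selection rule.

With $C$ clients per round, exact gradients and dissimilarity constants $\delta_1,\delta_2$, the non-convex guarantee of PPBC is at best

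$$\mathcal O\Big(\frac{M^2}{C}\Big(\delta_1+\frac{\delta_2}{\varepsilon^2}\Big)\frac{L\Delta}{\varepsilon^2}\Big)$$

uploads. The bound is the same for good and bad rules. It leaves open which rule to use, and whether any rule is provably better than uniform sampling.

### 1.3 Lower Bounds

Tight bounds are known for stochastic oracles (Arjevani et al., 2023), finite sums (Woodworth and Srebro, 2016; Fang et al., 2018), and, up to logarithms, intermittent communication under interpolation (Novoselov et al., 2026). These models do not let a strategy inspect all clients for free before paying for a few. They therefore do not settle the value of selection.

### 1.4 Our Contribution

We identify an effective rank $r_\star(\nu)$ that plays, for the best strategy, the role that the batch size $u(\nu)$ plays for uniform sampling. Both are defined in (2).

- **An optimal rule.** With $\mathcal O(r)$ uploads and $\mathcal O(r)$ scalars per client, we estimate the gradient without bias and with variance at most $\frac1r\sum_{j>r}\lambda_j$. Here $\lambda_j$ are the eigenvalues of the client covariance (Theorem 3.1).
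- **A lower bound for every strategy.** The resulting upload counts cannot be improved, for any spectral profile (Theorems 3.3 and 3.4).
- **A separation.** Loss and alignment scores give no worst-case gain over uniform sampling. They can be a factor of order $M$ from optimal (Theorem 3.5).

*Table 1: Optimal number of uploads when $\lambda_j\le j^{-a}$, $a>1$, and $M$ is large.*

| Setting | Uniform, loss or alignment selection | Best selection |
|---|---|---|
| Non-convex, $\Vert\nabla f\Vert^2\le\varepsilon^2$ | $\varepsilon^{-4}$ | $\varepsilon^{-2-2/a}$ |
| Strongly convex, $f-f^*\le\varepsilon^2$ | $\varepsilon^{-2}$ | $\varepsilon^{-2/a}$ |
| Non-convex, smooth clients | $\varepsilon^{-3}$ | $\varepsilon^{-2-1/a}$ |

## 2 Setup

Throughout, $M\ge2$, the $f_m$ are continuously differentiable, and methods start at $0$. All hidden constants are absolute.

**Assumption 2.1.** The gradient of $f$ is $L$-Lipschitz, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.

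We measure heterogeneity by the covariance

$$\Sigma(x)=\frac1M\sum_{m=1}^M(\nabla f_m(x)-\nabla f(x))(\nabla f_m(x)-\nabla f(x))^\top .$$

For a positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, write $\tau_r=\sum_{j>r}\lambda_j$.

**Assumption 2.2.** For non-increasing non-negative sequences $(\alpha_r)$ and $(\beta_r)$,

$$\tau_r(\Sigma(x))\le\alpha_r\|\nabla f(x)\|^2+\beta_r\qquad\text{for all }x\text{ and all }r\ge0 .$$

Put $\delta_1=\alpha_0$ and $\delta_2=\beta_0$. Constant sequences give exactly the dissimilarity assumption of PPBC. Faster decay arises, for example, under label skew: if every $f_m$ is a mixture of $K$ common class losses, then $\Sigma(x)$ has rank below $K$. We assume nothing about the eigenvectors, which may move arbitrarily with $x$.

**Assumption 2.3.** Clients can draw independent unbiased stochastic gradients with variance at most $\sigma^2$.

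**Assumption 2.4.** One of the following cases holds.

- **(a) Non-convex.** There is no further condition. The error of $x$ is $\|\nabla f(x)\|^2$.
- **(b) Strongly convex.** The function $f$ is $\mu$-strongly convex, and $\kappa=L/\mu$. The error is $f(x)-f^*$.
- **(c) Non-convex with smooth clients.** We have $\sigma=\delta_1=0$ and $\frac1M\sum_m\|\nabla f_m(x)-\nabla f_m(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$. The error is $\|\nabla f(x)\|^2$.

A method reaches *$\varepsilon$-accuracy* if the expected error of its output is at most $\varepsilon^2$.

**Methods.** As in PPBC, broadcasts and local computation are free. We consider *zero-respecting* methods (Carmon et al., 2020):

- A broadcast or the output may use only coordinates that were nonzero in an earlier upload.
- A client's query points and uploads may use only coordinates that were nonzero in an earlier broadcast or in one of its own earlier gradients.

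This allows local steps, momentum, error feedback, control variates and coordinate-wise adaptive steps. Subject to these two rules, a *general method* may base every decision on complete knowledge of $f_1,\dots,f_M$.

In a *loss-and-alignment method*, each party acts only on a shared random seed, on what it has received or computed, and on free public reports of $f_m(x)$ and $\langle\nabla f_m(x),v\rangle$. Reports are available for every client $m$ and all broadcast vectors $x,v$, and the server decides who uploads. This class includes uniform sampling and PPBC with the scores of Cho et al. (2022) or Nguyen et al. (2020).

**Complexity measures.** For a variance level $\nu>0$, define

$$r_\star(\nu)=\min\Big\{r\ge1:\ \alpha_r+\frac{\beta_r}{\nu}\le r\ \text{ or }\ r=M\Big\},\qquad u(\nu)=\min\Big\{M,\ 1+\delta_1+\frac{\delta_2}{\nu}\Big\}.\tag{2}$$

Both functions are non-increasing, and $r_\star\le u$. Each at most doubles when $\nu$ is halved, because the sequences are non-increasing. For $n\in\{r_\star,u\}$, set

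$$T[n]=\begin{cases}n(\varepsilon^2)\,L\Delta/\varepsilon^2&\text{in case (a)},\\[2pt] \sqrt\kappa\displaystyle\int_{\varepsilon^2}^{\Delta}n\big(\sqrt{L\mu}\,s\big)\frac{ds}{s}&\text{in case (b)},\\[8pt] \sqrt{n(\varepsilon^2)}\,L\Delta/\varepsilon^2&\text{in case (c)}.\end{cases}$$

The last assumption excludes degenerate parameters. Some heterogeneity is needed for any lower bound, since identical clients can solve (1) with a single upload.

**Assumption 2.5.** The following quantities exceed a sufficiently large absolute constant $c_0$:

- in case (a), $L\Delta/\varepsilon^2$ and $\delta_1+\delta_2/\varepsilon^2$;
- in case (b), $\kappa$, $\Delta/\varepsilon^2$ and $\delta_1+\delta_2/(\sqrt{L\mu}\Delta)$;
- in case (c), $L\Delta/(\varepsilon^2\sqrt{u(\varepsilon^2)})$ and $\delta_2/\varepsilon^2$.

## 3 Algorithms and Analysis

### 3.1 Motivation

Uniform sampling makes an error in every eigendirection of $\Sigma(x)$. A weighted cohort of $\mathcal O(r)$ clients has enough freedom to match the population mean exactly in $r$ directions. Two obstacles remain. The server does not know the leading directions, and matching them could inflate the error in the others.

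We handle the first by matching a Gaussian sketch of the mean, following the randomized range finder of Halko et al. (2011). For the second we use balanced sampling (Deville and Tillé, 2004) with the nearly uncorrelated rounding steps of Bansal and Garg (2017) and Bansal (2019). The leading directions then drop out of the variance, and the others are averaged as well as by independent sampling, up to a constant.

### 3.2 Balanced Client Selection

**Algorithm 1** (balanced selection with parameter $r\ge1$; client $m$ holds $g_m\in\mathbb R^d$)

1. If $M\le8r+3$, all clients upload and the server returns their mean.
2. A shared seed generates a standard Gaussian matrix $\Pi\in\mathbb R^{(2r+1)\times d}$. Client $m$ reports $\Pi g_m$.
3. Put $k=2r+2$, and let $Y\in\mathbb R^{k\times M}$ have columns $(1,\Pi g_m)$. Set $p=\frac{4r}{M}\mathbf 1$.
4. While at least $2k$ coordinates of $p$ lie in $(0,1)$:
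   - Choose a set $A$ of $2k$ such coordinates.
   - Find $v_1,\dots,v_{2k}\in\ker Y$, supported on $A$ and not all zero, such that $U=\sum_iv_iv_i^\top$ satisfies $U\preceq2\operatorname{diag}U$.
   - Take the largest $t$ for which all points $p\pm tv_i$ lie in $[0,1]^M$. Move to one of these $4k$ points uniformly at random.
5. Set $\pi=p/(4r)$. Clients with $\pi_m>0$ upload, and the server returns $\hat g=\sum_m\pi_mg_m$.

**Description of Algorithm 1.** Step 4 runs entirely on the server. It drives most weights to zero while preserving their sum and the sketch of the weighted mean. The vectors $v_i$ always exist (Lemma B.1) and come from a semidefinite program of size $\mathcal O(r)$. The loop makes $\mathcal O(Mr)$ passes in expectation.

**Analysis of Algorithm 1.**

**Theorem 3.1.** *Let $g_1,\dots,g_M$ be any vectors, with mean $\bar g$ and covariance $\Sigma$. Algorithm 1 uses at most $8r+3$ uploads. Its weights are non-negative and sum to one, and*

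$$\mathbb E\hat g=\bar g,\qquad\mathbb E\|\hat g-\bar g\|^2\le\frac{\tau_r(\Sigma)}{r}.$$

**Corollary 3.2.** *Suppose Assumptions 2.2 and 2.3 hold. Let $r=r_\star(\nu/2)$, and let $g_m$ be the average of $\max\{1,\lceil4\sigma^2/(r\nu)\rceil\}$ stochastic gradients at $x$. Then Algorithm 1 uses at most $19\,r_\star(\nu)$ uploads, and*

$$\mathbb E\hat g=\nabla f(x),\qquad\mathbb E\|\hat g-\nabla f(x)\|^2\le\min\{1,\delta_1\}\|\nabla f(x)\|^2+\nu.\tag{3}$$

We use this estimator in SGD in case (a), in restarted accelerated SGD in case (b), and at the start of each epoch of a variance-reduced method in case (c). Appendix B gives the parameters.

**Theorem 3.3.** *Under Assumptions 2.1–2.5, these methods reach $\varepsilon$-accuracy with $\mathcal O(T[r_\star])$ uploads.*

### 3.3 Limits of Client Selection

No additional information about the clients can improve Theorem 3.3.

**Theorem 3.4.** *For all sequences $(\alpha_r),(\beta_r)$ and all parameters satisfying Assumption 2.5, there is a problem with exact gradients that satisfies Assumptions 2.1–2.4 and has the following property. Every general method that reaches $\varepsilon$-accuracy on it makes $\Omega(T[r_\star])$ uploads in expectation.*

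A hard problem cannot hide anything from this selector. We instead arrange the necessary coordinates in a forest, so that one upload opens at most one node. The forest widens as the required variance falls, and its branches are nested so that the covariance obeys the prescribed spectrum everywhere.

**Theorem 3.5.** *Under the same conditions, every loss-and-alignment method that reaches $\varepsilon$-accuracy on all problems satisfying Assumptions 2.1–2.4 makes $\Omega(T[u])$ uploads in expectation on one of them. That problem can be chosen with $\operatorname{rank}\Sigma(x)\le1$ for all $x$. Uniform sampling attains $\mathcal O(T[u])$.*

### 3.4 Discussion

The worst-case gain of the best strategy over uniform sampling is $\Theta(T[u]/T[r_\star])$. Under the assumptions of PPBC alone, $r_\star\ge u/2$, so uniform sampling is already optimal. For heterogeneity of bounded rank, $r_\star$ is bounded, and the gain in case (a) reaches order $M$.

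The gain does not rely on scalars being free. A call to Algorithm 1 sends $\mathcal O(r(d+M))$ numbers to the server in total, so the sketches cost only a constant factor when $M\le d$.

If the heterogeneity condition in Assumption 2.5(b) fails, one can apply the lower bounds with a smaller $\Delta$. On the discarded range $u=\mathcal O(1)$, so the bounds still match up to an additive $\mathcal O(\sqrt\kappa\log(\Delta/\varepsilon^2))$.

The results have several limits. The lower bounds concern zero-respecting methods. Gradient-norm scores are covered by Theorem 3.4 but not by Theorem 3.5. As in PPBC, every client computes in each selection round. The parameter $r$ must be tuned like a batch size, and we report no experiments.

## References

Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.

Anonymous. A strategy-agnostic framework for partial participation in federated learning. Manuscript under review, n.d.

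Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, and J. Bilmes. Diverse client selection for federated learning via submodular maximization. *ICLR*, 2022.

N. Bansal. On a generalization of iterated and randomized rounding. *STOC*, 2019.

N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

W. Chen, S. Horváth, and P. Richtárik. Optimal client sampling for federated learning. arXiv:2010.13723, 2020.

Y. J. Cho, J. Wang, and G. Joshi. Towards understanding biased client selection in federated learning. *AISTATS*, 2022.

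J.-C. Deville and Y. Tillé. Efficient balanced sampling: The cube method. *Biometrika*, 2004.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 2023.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi. Clustered sampling: Low-variance and improved representativity for clients selection in federated learning. *ICML*, 2021.

N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.

S. Hayakawa, H. Oberhauser, and T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

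H. T. Nguyen, V. Sehwag, S. Hosseinalipour, C. Brinton, M. Chiang, and H. V. Poor. Fast-convergent federated learning. *IEEE Journal on Selected Areas in Communications*, 2020.

K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354, 2026.

S. Vaswani, F. Bach, and M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

W. Xu, B. Liang, G. Boudreau, and H. Sokun. Adaptive determinantal client scheduling in federated learning. arXiv:2609.23843, 2026.

# Appendix

## A General Statements

**Notation.** Let $E_j$ be the span of the first $j$ coordinate vectors, with $E_0=\{0\}$. Let $P_j$ be the projection onto $E_j$, and write $x_{\ge j}=x-P_{j-1}x$.

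If $Z$ has columns $g_m-\bar g$, then $\Sigma=ZZ^\top/M$, and the Eckart–Young theorem gives

$$M\tau_r(\Sigma)=\min_{\operatorname{rank}Z'\le r}\|Z-Z'\|_F^2.\tag{EY}$$

For $\alpha,\beta,y\ge0$ and $\nu>0$,

$$(\alpha+\beta/\nu)\min\{\nu,y\}\le\alpha y+\beta.\tag{Min}$$

**Lemma A.1** (Halko et al., 2011, Proposition 10.1; the mean of an inverse Wishart matrix). *If $\Omega$ is a standard Gaussian $l\times s$ matrix with $l\ge s+2$, its pseudoinverse satisfies $\mathbb E\|\Omega^+\|_F^2=s/(l-s-1)$.*

**Lemma A.2** (Carmon et al., 2020; constants from Arjevani et al., 2023). *Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$ and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-s^2/2}ds$. With $x_0=1$, define on $\mathbb R^J$*

$$F(x)=\sum_{j=1}^J\big[\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j)\big].$$

*Then $F(0)-\inf F\le12J$, the gradient of $F$ is $152$-Lipschitz, and $\|\nabla F(x)\|\ge1$ whenever $x_J=0$.*

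## B Proofs for Algorithm 1

The first lemma is a special case of the construction of Bansal and Garg (2017). We include its proof.

**Lemma B.1.** *Let $H\subset\mathbb R^{2k}$ be a subspace of dimension at least $k$. There is $U\succeq0$ with trace one and range in $H$ such that $U\preceq2\operatorname{diag}U$.*

*Proof.* Let $U$ and $W$ range over positive semidefinite matrices of trace one, with the range of $U$ in $H$. The minimax theorem gives

$$\max_U\lambda_{\min}(2\operatorname{diag}U-U)=\min_W\max_U\langle2\operatorname{diag}W-W,\,U\rangle .$$

Fix $W$ and write $W=D^{1/2}QD^{1/2}$, where $D=\operatorname{diag}W$ and $Q\succeq0$ has unit diagonal. Since $\operatorname{tr}Q=2k$, at most $k-1$ eigenvalues of $Q$ exceed $2$. Hence there is a unit vector $v\in H$ with $D^{1/2}v$ orthogonal to the corresponding eigenvectors. It satisfies $v^\top Wv\le2v^\top Dv$, so $U=vv^\top$ makes the inner product non-negative. ∎

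Apply the lemma to the vectors of $\ker Y$ supported on $A$. Factorizing $U$ gives the vectors required in Step 4.

**Proof of Theorem 3.1.** Assume $M>8r+3$, since otherwise the estimate is exact.

*The weights.* Condition on $\Pi$. In each pass of the loop, with probability at least $1/(4k)$, a new coordinate reaches $0$ or $1$. It then stays there. So the loop ends almost surely, after at most $4kM$ passes in expectation.

The loop preserves $Yp$, and in particular $\sum_mp_m=4r$. At the end, at most $4r$ coordinates equal one and at most $2k-1=4r+3$ are fractional. This gives the upload bound.

The process $p$ is a bounded martingale, so $\mathbb E\pi=\mathbf 1/M$ and $\hat g$ is unbiased. The conditional covariance of each increment is a multiple of $U$, and is therefore at most twice its diagonal. Martingale increments are uncorrelated, so the final $p$ satisfies $\operatorname{Cov}p\preceq2\operatorname{diag}\operatorname{Cov}p$. Also $\operatorname{Var}p_m\le\mathbb Ep_m=4r/M$. Thus $h=\pi-\mathbf 1/M$ satisfies

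$$Yh=0,\qquad\mathbb E[hh^\top\mid\Pi]\preceq\frac{I}{2rM}.\tag{4}$$

*The sketch.* From $Yh=0$ we get $\hat g-\bar g=Zh$ and $\Pi Zh=0$. Let the columns of $V$ be the leading $s=\min\{r,d\}$ orthonormal eigenvectors of $\Sigma$. Put $Z_2=(I-VV^\top)Z$, so that $\|Z_2\|_F^2=M\tau_r(\Sigma)$.

The matrix $\Omega=\Pi V$ is standard Gaussian, has full column rank almost surely, and is independent of $\Pi Z_2$. The equation $\Pi Zh=0$ reads $\Omega V^\top Zh=-\Pi Z_2h$. Therefore

$$Zh=Rh,\qquad R=Z_2-V\Omega^+\Pi Z_2 .$$

The two terms of $R$ have orthogonal ranges. By independence and Lemma A.1,

$$\mathbb E\|R\|_F^2=\Big(1+\frac{s}{2r-s}\Big)\|Z_2\|_F^2\le2M\tau_r(\Sigma).$$

The matrix $R$ is determined by $\Pi$. Hence (4) gives $\mathbb E\|Rh\|^2\le\mathbb E\|R\|_F^2/(2rM)\le\tau_r(\Sigma)/r$. ∎

**Proof of Corollary 3.2.** The noise in each $g_m$ has variance at most $r\nu/4$. Let $\widetilde\Sigma$ be the empirical covariance of the $g_m$, and let $Q$ project onto the leading $\min\{r,d\}$ eigenvectors of $\Sigma(x)$. By (EY), and because the mean minimizes the sum of squared deviations,

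$$\mathbb E\tau_r(\widetilde\Sigma)\le\frac1M\sum_m\mathbb E\|(I-Q)(g_m-\nabla f(x))\|^2\le\tau_r(\Sigma(x))+\frac{r\nu}4 .$$

The variance of $\bar g$ is at most $r\nu/(4M)\le\nu/4$. By Theorem 3.1, the total variance is at most $\tau_r(\Sigma(x))/r+\nu/2$.

If $r=M$, the first term is zero. Otherwise $\alpha_r+2\beta_r/\nu\le r$, and (3) follows. Finally, $8r+3\le16r_\star(\nu)+3\le19r_\star(\nu)$. ∎

**Uniform sampling.** Sample $\min\{M,\lceil2(1+\delta_1+\delta_2/\nu)\rceil\}$ clients without replacement, and let each reduce its noise variance to $\nu/2$ by local averaging. This gives (3) with $\mathcal O(u(\nu))$ uploads.

It remains to prove the following: if (3) costs $\mathcal O(n(\nu))$ uploads, where $n\in\{r_\star,u\}$, then $\varepsilon$-accuracy costs $\mathcal O(T[n])$. This yields Theorem 3.3 and the upper bound in Theorem 3.5. The arguments are standard.

### B.1 Proof for the non-convex case

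By (3), an estimate at $y$ satisfies $\mathbb E\|\hat g\|^2\le2\|\nabla f(y)\|^2+\nu$. Smoothness then gives

$$\mathbb Ef\Big(y-\frac{\hat g}{2L}\Big)\le f(y)-\frac{\|\nabla f(y)\|^2}{4L}+\frac{\nu}{8L}.\tag{5}$$

Take $K=\lceil8L\Delta/\varepsilon^2\rceil$ such steps with $\nu=\varepsilon^2$, and return one of the $K$ query points uniformly at random. Summing (5) bounds its expected error by $4L\Delta/K+\varepsilon^2/2\le\varepsilon^2$. ∎

### B.2 Proof for the strongly convex case

We use linear coupling (Allen-Zhu and Orecchia, 2017); acceleration under relative noise goes back to Vaswani et al. (2019). Suppose $\mathbb Ef(x_0)-f^*\le s$. Put $z_0=x_0$, $\eta=1/(4\sqrt{L\mu})$ and $\nu=\sqrt{L\mu}\,s$. With $\hat g_t$ estimated at $y_t$, iterate

$$y_t=\frac{z_t+\sqrt\kappa\,x_t}{1+\sqrt\kappa},\qquad x_{t+1}=y_t-\frac{\hat g_t}{2L},\qquad z_{t+1}=z_t-\eta\hat g_t .$$

Let $D_t=\frac12\|z_t-x^*\|^2$. Expand $D_{t+1}$, and use (5) together with $4L\eta=\sqrt\kappa$. Conditionally on the past,

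$$\langle\nabla f(y_t),z_t-x^*\rangle\le\frac{D_t-\mathbb ED_{t+1}}\eta+\sqrt\kappa\,\big(f(y_t)-\mathbb Ef(x_{t+1})\big)+\eta\nu .$$

Since $y_t-z_t=\sqrt\kappa(x_t-y_t)$, convexity gives

$$\langle\nabla f(y_t),y_t-z_t\rangle\le\sqrt\kappa\,\big(f(x_t)-f(y_t)\big).$$

The two left sides sum to at least $f(y_t)-f^*$. Telescope over $K=\lceil20\sqrt\kappa\rceil$ steps and use $\mathbb ED_0\le s/\mu$. The average $\bar y$ of the $y_t$ then satisfies

$$\mathbb Ef(\bar y)-f^*\le\frac{5\sqrt\kappa\,s}{K}+\frac s4\le\frac s2 .$$

Restart from $\bar y$ for $s=\Delta,\Delta/2,\dots$ while $s>\varepsilon^2$. The total cost is $\mathcal O\big(\sqrt\kappa\sum_sn(\sqrt{L\mu}\,s)\big)$. By monotonicity and the doubling property of $n$, this is $\mathcal O(T[n])$. ∎

### B.3 Proof for smooth clients

We use the recursive estimator of Fang et al. (2018), with steps $x_{t+1}=x_t-g_t/(2L)$. Let $q=\lceil\sqrt{n(\varepsilon^2)}\rceil$. When $q$ divides $t$, obtain $g_t$ from (3) with $\nu=\varepsilon^2/2$. Otherwise add to $g_{t-1}$ the average of $\nabla f_m(x_t)-\nabla f_m(x_{t-1})$ over $q$ independent uniform clients.

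The errors of these increments are martingale differences with variance at most $L^2\|x_t-x_{t-1}\|^2/q$. Each affects at most $q$ estimates. Since $\delta_1=0$,

$$\sum_{t<K}\mathbb E\|g_t-\nabla f(x_t)\|^2\le\frac{K\varepsilon^2}2+L^2\sum_{t<K}\mathbb E\|x_{t+1}-x_t\|^2 .$$

Smoothness gives

$$f(x_{t+1})\le f(x_t)-\frac{\|\nabla f(x_t)\|^2}{4L}-\frac L2\|x_{t+1}-x_t\|^2+\frac{\|g_t-\nabla f(x_t)\|^2}{4L}.$$

After summation, a uniformly random iterate has expected error at most $4L\Delta/K+\varepsilon^2/2$. For $K=\lceil8L\Delta/\varepsilon^2\rceil$, the cost is $\mathcal O(n(\varepsilon^2)+qK)$. This is $\mathcal O(T[n])$ by Assumption 2.5. ∎

## C Proofs of the Lower Bounds

We first show how to distribute a hard function among the clients. We then prove both lower bounds for any such function, and finally construct one for each case.

**Definition C.1.** A *chain* with levels $\nu_1\ge\dots\ge\nu_J>0$ is a $C^2$ function $\varphi$ on $\mathbb R^N$, $N\ge J$, with $L$-Lipschitz gradient and the following properties for some $\rho>0$. Write $a_j(x)=\partial_j\varphi(P_{j-1}x)$.

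1. For $j\le J$, we have $\nabla\varphi(E_{j-1})\subset E_j$ and $|a_j|\le10\sqrt{\nu_j}$.
2. For $2\le j\le J$, we have $a_j(x)=0$ whenever $|x_{j-1}|\le\rho$.
3. On $E_{J-1}$, the error is at least $4\varepsilon^2$ and $\|\nabla\varphi\|\ge2L\rho$. Also, $L\rho\le\sqrt{\nu_J}$.

The next lemma makes coordinate $j$ discoverable only by a prescribed set $O_j$ of *owners*. Hiding only the next coordinate is an idea of Arjevani et al. (2023). We need a version in which the client deviations have rank one.

**Lemma C.2.** *Let $\varphi$ be a chain and $O_1,\dots,O_J$ nonempty sets of clients. Put $w_j=\frac{M}{|O_j|}\mathbf 1_{O_j}-\mathbf 1$. There are $C^1$ functions $\varphi_1,\dots,\varphi_M$ with mean $\varphi$ such that:*

*(i) For $i<J$, the restriction of each $\varphi_m$ to $E_i$ depends only on $O_1,\dots,O_i$. If $m\notin O_{i+1}$, then $\nabla\varphi_m(E_i)\subset E_i$.*

*(ii) At each $x$, the matrix with columns $\nabla\varphi_m(x)-\nabla\varphi(x)$ equals $vw_j^\top$ for some $j$ and $v$, and*

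$$\frac1M\|vw_j^\top\|_F^2\le500\,\frac{M}{|O_j|}\min\{\nu_j,\|\nabla\varphi(x)\|^2\}.$$

*Proof.* Define

$$h_j(x)=a_j(x)\,x_j\Big(1-\frac{\|x_{\ge j}\|^2}{\rho^2}\Big)_+^2,\qquad\varphi_m=\varphi+\sum_{j=1}^J(w_j)_mh_j .$$

The entries of each $w_j$ sum to zero, so the mean of the $\varphi_m$ is $\varphi$.

(i) Let $x\in E_i$. Then $h_j(x)=0$ for $j>i$, which gives the first claim. Moreover:

- $\nabla h_j(x)\in E_i$ for $j\le i$;
- $\nabla h_{i+1}(x)=\partial_{i+1}\varphi(x)e_{i+1}$;
- $\nabla h_j(x)=0$ for $j>i+1$.

If $m\notin O_{i+1}$, then $(w_{i+1})_m=-1$, so coordinate $i+1$ of the gradient cancels.

(ii) The gradient $\nabla h_j(x)$ vanishes unless $\|x_{\ge j}\|<\rho$ and, when $j\ge2$, also $|x_{j-1}|>\rho$. These regions are pairwise disjoint. On region $j$, put $s=\|x_{\ge j}\|^2/\rho^2$. Since $\|\nabla a_j\|\le L$,

$$\|\nabla h_j(x)\|\le L\rho+|a_j(x)|\big(1+4s(1-s)\big)\le L\rho+2|a_j(x)|\le21\sqrt{\nu_j}.$$

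Let $y=P_{j-1}x\in E_{J-1}$. Then $\|\nabla\varphi(x)\|\ge\|\nabla\varphi(y)\|-L\rho\ge\frac12\|\nabla\varphi(y)\|$. Therefore

$$L\rho+2|a_j(x)|\le\tfrac52\|\nabla\varphi(y)\|\le5\|\nabla\varphi(x)\|.$$

Take $v=\nabla h_j(x)$ and use $\|w_j\|^2/M\le M/|O_j|$. Outside all the regions, take $v=0$. ∎

### C.1 General methods

The construction combines alternating ownership (Arjevani and Shamir, 2015) with orthogonal copies (Woodworth and Srebro, 2016). The new ingredient is a nested assignment of owners, which controls the whole spectrum while the width changes along the chain.

**Lemma C.3.** *Let $\varphi$ be a chain with $\delta_1+\delta_2/\nu_1\ge2000$. There is a problem satisfying Assumption 2.2 on which every general method needs $\Omega(\sum_jr_\star(\nu_j))$ expected uploads to reach $\varepsilon$-accuracy. Its objective has the smoothness, strong convexity and initial gap of $\varphi$.*

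*Proof.* Let $r_j=r_\star(\nu_j)$, and let $B_j$ be the largest power of two not exceeding $\max\{1,r_j/4000\}$. Then $B_1\le\dots\le B_J=:B$ and $2B\le M$. We claim that

$$2000B_j\le\alpha_r+\beta_r/\nu_j\qquad\text{for all }r\le2B_j-2.\tag{6}$$

If $B_j=1$, this follows from the hypothesis. Otherwise $r\le r_j-1$. By monotonicity of the sequences and minimality of $r_j$, the right side then exceeds $r_j-1\ge2000B_j$.

*Construction.* Partition the clients into $2B$ groups $G_{i,s}$, with $1\le i\le B$ and $s\in\{0,1\}$, each of size at least $M/(4B)$. For each $j$, split $\{1,\dots,B\}$ into $B_j$ consecutive intervals of equal length. Call them the *nodes of depth $j$*. The parent of such a node is the node of depth $j-1$ containing it. This defines a forest with $B$ leaves.

For each leaf $i$, apply Lemma C.2 with the owners

$$O^i_j=\bigcup\big\{G_{i',\,j\bmod2}:\ i'\text{ lies in the depth-}j\text{ node containing }i\big\},$$

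and call the resulting functions $\varphi^i_m$. Note that $|O_j^i|\ge M/(4B_j)$. On $(\mathbb R^N)^B$, put

$$f_m(x^1,\dots,x^B)=\frac1B\sum_{i=1}^B\varphi^i_m(\sqrt B\,x^i).$$

Then $f=\frac1B\sum_i\varphi(\sqrt Bx^i)$ has the smoothness, strong convexity and initial gap of $\varphi$. Both $\|\nabla f\|^2$ and $f-f^*$ are averages of the corresponding quantities over the copies.

*The spectrum.* Fix $x$ and $r$. The deviation matrix $Z$ has one block of rows for each copy $i$, and Lemma C.2(ii) assigns that block a depth $j=j(i)$.

Let $W_j\subset\mathbb R^M$ consist of the mean-zero vectors that are constant on $\bigcup_{i'\in I}G_{i',s}$ for each depth-$j$ node $I$ and each $s$. The rows of block $i$ lie in $W_{j(i)}$. These spaces are nested, and $\dim W_j=2B_j-1$.

Hence the blocks with $2B_{j(i)}-1\le r$ together have rank at most $r$. For all other blocks, (6) applies. By (EY), Lemma C.2(ii) and (Min),

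$$\tau_r(\Sigma(x))\le\frac1B\sum_{i:\,2B_{j(i)}-2\ge r}2000B_{j(i)}\min\big\{\nu_{j(i)},\|\nabla\varphi(\sqrt Bx^i)\|^2\big\}\le\alpha_r\|\nabla f(x)\|^2+\beta_r .$$

*Progress.* Process the uploads one at a time, with all nodes initially closed. When a client of $G_{i,s}$ uploads, look at the first closed node on the path to leaf $i$, if there is one. Open it if its depth is congruent to $s$ modulo $2$. Ancestors of open nodes are always open.

Let $p_i$ be the number of open nodes on the path to leaf $i$. Let $\mathcal V$ be the coordinate subspace whose block $i$ is $E_{p_i}$ if $p_i<J$, and $\mathbb R^N$ otherwise. We show by induction that all uploads lie in the current $\mathcal V$.

Consider an upload by $m\in G_{i,s}$, after the forest has been updated. The first closed node on the path to $i$, if any, now has depth not congruent to $s$. Suppose that $m\in O^{i'}_{p_{i'}+1}$ for some $i'$ with $p_{i'}<J$. Then the first closed node on the path to $i'$ contains $i$ and has depth congruent to $s$. It is also the first closed node on the path to $i$, which is a contradiction.

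Lemma C.2(i) therefore gives $\nabla f_m(\mathcal V)\subset\mathcal V$. All earlier broadcasts lie in $\mathcal V$. So do all of this client's queries and gradients, and hence its upload.

*Counting.* Let $\theta$ be the final fraction of leaves with $p_i=J$. The output lies in $\mathcal V$, so its error is at least $4\varepsilon^2(1-\theta)$. Thus $\varepsilon$-accuracy forces $\mathbb E\theta\ge3/4$.

At least $\theta B_j$ nodes of depth $j$ are open, and each upload opens at most one node. The expected number of uploads is therefore at least $\frac34\sum_jB_j=\Omega(\sum_jr_j)$. ∎

### C.2 Loss-and-alignment methods

**Lemma C.4.** *Let $\varphi$ be a chain with $\delta_1+\delta_2/\nu_1\ge2000$. There is a distribution over problems with $f=\varphi$ and $\operatorname{rank}\Sigma(x)\le1$, all satisfying Assumption 2.2, under which every loss-and-alignment method needs $\Omega(\sum_ju(\nu_j))$ expected uploads to reach $\varepsilon$-accuracy.*

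*Proof.* Let $b_j$ be the largest even integer not exceeding $\max\{2,u(\nu_j)/2000\}$. Then $b_j\le M$ and $1000b_j\le\delta_1+\delta_2/\nu_j$.

For each $j$, fix a partition of the clients into $b_j$ groups of size at least $M/(2b_j)$. Let $O_j$ be a uniformly random group, independently over $j$, and take $f_m=\varphi_m$. By Lemma C.2(ii) and (Min), $\Sigma(x)$ has rank at most one and trace at most $\delta_1\|\nabla f(x)\|^2+\delta_2$. So Assumption 2.2 holds.

Maintain a counter $p$, initially zero. When client $m$ is selected and $p<J$, test whether $m\in O_{p+1}$. After a success, increase $p$ and test again. Stop at the first failure or when $p=J$. Each upload produces at most one failure.

We claim that, while $p<J$, all uploads lie in $E_p$, and the public history is determined by the seed, the sets $O_1,\dots,O_p$ and the test outcomes. This follows by induction from Lemma C.2(i):

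- Reports involve only $x,v\in E_p$, so they depend only on the restrictions of the $f_m$ to $E_p$.
- A client whose test has just failed maps $E_p$ into itself. Its whole computation has therefore taken place in $E_p$, and depends only on its restriction to $E_p$.

Condition on the seed and on $O_1,\dots,O_{j-1}$. By the claim, the groups tested against $O_j$ follow a fixed list until the first success. Thus success after fewer than $b_j/2$ failures has probability at most $1/2$.

On the other hand, $\varepsilon$-accuracy requires $p=J$ with probability at least $3/4$. So with probability at least $1/4$, there are at least $b_j/2$ failures against $O_j$. The expected number of uploads is at least $\frac18\sum_jb_j=\Omega(\sum_ju(\nu_j))$. ∎

To finish the proofs of Theorems 3.4 and 3.5, it suffices to construct in each case a chain with initial gap at most $\Delta$ and $\sum_jn(\nu_j)=\Omega(T[n])$, for $n\in\{r_\star,u\}$. For the chains below, Assumption 2.5 supplies the condition on $\nu_1$.

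### C.3 Proof for the non-convex case

Take $F$ from Lemma A.2 and set

$$\varphi(x)=2\varepsilon\ell\,F(x/\ell),\qquad\ell=\frac{304\varepsilon}L,\qquad J=\Big\lfloor\frac{L\Delta}{7296\,\varepsilon^2}\Big\rfloor .$$

This function is $L$-smooth and has initial gap at most $24\varepsilon\ell J\le\Delta$. On $E_{J-1}$ it satisfies $\|\nabla\varphi\|\ge2\varepsilon$.

The formula for $F$ shows that $\nabla\varphi(E_{j-1})\subset E_j$ and, with $x_0=\ell$,

$$a_j(x)=-2\sqrt e\,\varepsilon\,\Psi(|x_{j-1}|/\ell).$$

Since $\Psi\le e$, the function $\varphi$ is a chain with $\nu_j=\varepsilon^2$ and $\rho=\varepsilon/L$. Finally, $\sum_jn(\nu_j)=Jn(\varepsilon^2)=\Omega(T[n])$. ∎

### C.4 Proof for the strongly convex case

Let $k=\lfloor\sqrt{(\kappa-1)/8}\rfloor\ge2$ and $q=1-1/k$. Let $J$ be the largest integer with $\Delta q^{2J}\ge128\varepsilon^2$, and put $N=J+k-1$. Define

$$z_j=\sqrt{\frac{\Delta}{\mu k}}\;q^j,\qquad t_j=z_{j-1}-z_j,\qquad\Gamma_j=\mu\sum_{i=j}^Nz_i .$$

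Then $\Gamma_j\le\mu kz_j$ and $t_j\ge z_j/k$, so $\Gamma_j/t_j\le(L-\mu)/8$.

For $j\le N$, choose an even convex $C^2$ function $\psi_j$ with $\psi_j(0)=0$ as follows. On the positive axis, $\psi_j''$ is supported in $[t_j/4,t_j]$, has integral $\Gamma_j$, and is at most $2\Gamma_j/t_j\le(L-\mu)/4$. Thus $|\psi_j'|\le\Gamma_j=\psi_j'(t_j)$. With the constant $x_0=z_0$, set

$$\varphi(x)=\frac\mu2\|x\|^2+\sum_{j=1}^N\psi_j(x_{j-1}-x_j).$$

Its Hessian lies between $\mu I$ and $LI$. Its minimizer is $(z_1,\dots,z_N)$, because $\mu z_j-\Gamma_j+\Gamma_{j+1}=0$ with $\Gamma_{N+1}=0$. Since $\varphi\ge0$, its initial gap is at most

$$\psi_1(z_0)\le\Gamma_1z_0\le\Delta .$$

We have $\nabla\varphi(E_{j-1})\subset E_j$ and $a_j(x)=-\psi_j'(x_{j-1})$. Hence

$$a_j^2\le\mu k\Delta q^{2j}\le\nu_j:=\sqrt{L\mu}\,\Delta q^{2j}.$$

On $E_{J-1}$, strong convexity and $q^k\ge1/4$ give

$$\varphi(x)-\min\varphi\ge\frac\mu2\sum_{j=J}^Nz_j^2\ge\frac{\Delta q^{2J}}{32}\ge4\varepsilon^2 .$$

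In particular, $\|\nabla\varphi\|^2\ge8\mu\varepsilon^2$ there. So $\varphi$ is a chain for every sufficiently small $\rho$.

Each interval $[\Delta q^{2j},\Delta q^{2j-2}]$ has logarithmic length at most $4/k$, and $\Delta q^{2J}\le512\varepsilon^2$. Since $n$ is non-increasing,

$$\sum_{j=1}^Jn(\nu_j)\ge\frac k4\int_{512\varepsilon^2}^{\Delta}n(\sqrt{L\mu}\,s)\frac{ds}s .$$

By the doubling property, the omitted integral over $[\varepsilon^2,512\varepsilon^2]$ is at most a constant times the integral over $[512\varepsilon^2,1024\varepsilon^2]$. As $\Delta\ge1024\varepsilon^2$ and $k=\Omega(\sqrt\kappa)$, the sum is $\Omega(T[n])$. ∎

### C.5 Proof for smooth clients

Use the chain of Section C.3 with a smaller constant $L'$ in place of $L$, so that $\rho=\varepsilon/L'$. Each $h_j$ is a product of two factors:

- The factor $a_j$ and its first two derivatives are $\mathcal O(\varepsilon)$, $\mathcal O(L')$ and $\mathcal O(L'^2/\varepsilon)$.
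- The other factor is at most $\rho$ in absolute value, and its gradient is bounded by $2$ and is $\mathcal O(1/\rho)$-Lipschitz.

Hence $\nabla h_j$ is $\mathcal O(L')$-Lipschitz.

Restrict these gradients to a segment from $x$ to $y$. A Lipschitz function has derivative zero almost everywhere on its zero set, and the sets $\{\nabla h_j\ne0\}$ are disjoint. So at almost every point of the segment, at most one $\nabla h_j$ has a nonzero derivative. Integrating and applying Jensen's inequality gives

$$\frac1M\sum_m\|\nabla\varphi_m(x)-\nabla\varphi_m(y)\|^2\le\mathcal O\Big(L'^2\max_j\frac M{|O_j|}\Big)\|x-y\|^2 .$$

The averaging of copies in Lemma C.3 preserves this bound. We have $M/|O_j|=\mathcal O(n(\varepsilon^2))$, with $n=r_\star$ in Lemma C.3 and $n=u$ in Lemma C.4. Thus $L'=cL/\sqrt{n(\varepsilon^2)}$ satisfies Assumption 2.4(c) for a small absolute constant $c$.

By Assumption 2.5, the chain has length $J=\Omega(L'\Delta/\varepsilon^2)$. Therefore

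$$\sum_jn(\nu_j)=Jn(\varepsilon^2)=\Omega\Big(\sqrt{n(\varepsilon^2)}\,\frac{L\Delta}{\varepsilon^2}\Big).$$

This completes the proofs of Theorems 3.4 and 3.5. ∎
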